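# A CONVERGENCE FORMULA FOR THE TOTAL-VARIATION ERROR OF SERVICE-TIME TRUNCATION IN GI/GI/s QUEUES, WITH A LIPSCHITZ BOUND AT NON-INTEGER LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the stationary waiting-time distribution of the GI/GI/$s$ queue, with $s\ge2$ and load $\rho<s$, changes when unbounded service times are truncated. We assume that the interarrival time has unbounded support and a density of bounded variation, and that the service time has an absolutely continuous component. We show that the total-variation error is asymptotic to the lost load times a constant. The constant is the distance between the $s$-server and $(s-1)$-server waiting-time distributions if $\rho<s-1$, and it is $2/(s-\rho)$ otherwise. At non-integer loads, no tail regularity and no moment beyond the mean are needed. At integer loads, we need either a finite variance or a tail condition that regularly varying distributions satisfy. We also consider general perturbations of the service-time distribution that retain a fixed fraction of it. Among these, the waiting-time distribution is locally Lipschitz, from the Wasserstein distance to total variation, at non-integer loads, and it is not even locally uniformly continuous at integer loads.

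## 1 Introduction

A queueing model with unbounded jumps is often made computable by cutting the jumps at some size $N$, which must then be chosen to meet an error tolerance. For M/G/1-type Markov chains, this is the level-increment truncation. Ouchi and Masuyama found its level-wise error for long-tailed [13] and light-tailed [14] increments. In [15], they took up the total-variation error and, under subexponential-type conditions, related it to the stationary probability of exceeding level $N$ (see the end of Section 3 regarding the constant). Their analysis rests on the $G$-matrix of a chain with one unbounded coordinate and finitely many phases.

The GI/GI/$s$ queue has $s$ unbounded coordinates and no comparable representation, and much less is known about its approximation errors. Weak continuity in the input is well established [2, 4, 19]. The quantitative estimates that we know of use higher moments or rates of convergence to stationarity [2, 10]. For example, the recent Wasserstein bound in [5, Appendix C] uses an exponential Lyapunov function. Van Dijk and Miyazawa [18] bounded the throughput error of the M/G/$c$/$N$ queue, and Srikant [17] bounded the effect of clipping the input of queueing models by coupling over a regeneration cycle. We know of no asymptotically exact formula for the truncation error in the GI/GI/$s$ queue, and of no total-variation bound for this queue that is linear in the perturbation under first moments alone.

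This paper provides both. Let $\pi$ be the stationary waiting-time distribution, $\pi^{(N)}$ its counterpart with service times truncated at $N$, and $\varepsilon_N$ the load lost by truncation. Under Assumptions 2.1 and 3.1 below, which restrict the service-time tail only at integer loads, we prove that

$$
\|\pi^{(N)}-\pi\|\sim
\begin{cases}
\varepsilon_N\|\pi_--\pi\|,&\rho<s-1,\\
2\varepsilon_N/(s-\rho),&s-1\le\rho<s,
\end{cases}
$$

where $\pi_-$ is the waiting-time distribution with one server removed. In the first case, the error can be far larger than the stationary tail beyond $N$. Under Assumption 2.1 and at non-integer loads, we also bound the error of *every* stable approximation by a constant times the Wasserstein distance between the service-time distributions.

Both results come from a bound on the gradient of the solution of Poisson's equation. The reduction of error estimates to such bounds is standard [3, 13, 18]. We represent the gradient by infinitesimal perturbation analysis [8]. We bound it by a normalization and a Liouville theorem, a scheme borrowed from elliptic regularity theory [16]. The picture of a long service time as the temporary loss of a server comes from work on delay tails [6, 7, 20]. Here it becomes an induction on the number of available servers.

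Section 2 describes the model and a difference formula. Section 3 gives the main theorems, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section first introduces the queue and its truncation. It then expresses the approximation error through a discounted solution of Poisson's equation.

Fix $s\ge2$. The interarrival times $\{T_n\}$ and service times $\{S_n\}$ are independent i.i.d. sequences, with generic members $T$ and $S$ and finite means $a$ and $b$. Let $F$ be the distribution of $S$, and let $\overline F=1-F$, $\rho=b/a$ and $A_n=T_1+\dots+T_n$. Service is first-come first-served. The following assumption is in force throughout.

**Assumption 2.1** (i) $T$ has unbounded support and a density of bounded variation on $\mathbb R$; (ii) $F$ has a nonzero absolutely continuous component; and (iii) $\rho<s$.

Condition (i) holds, for example, for Poisson and phase-type renewal arrivals.

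Let $\boldsymbol e$ be the vector of ones and $\boldsymbol e_i$ the $i$th unit vector. For $x\in\mathbb R^c$, let $\iota(x)$ be the least index at which $\min x$ is attained, and let

$$
|x|=\sum_i|x_i|,\qquad D(x)=\sum_i(\max x-x_i).
$$

The *$c$-server chain* is the Markov chain on $\mathbb R_+^c$ given by

$$
X_n=(X_{n-1}-T_n\boldsymbol e)^++S_n\boldsymbol e_{\iota(X_{n-1})}. \tag{2.1}
$$

It lists the workloads of the servers just after the $n$th arrival. Customer $n$ waits for time $(\min X_{n-1}-T_n)^+$. Unless stated otherwise, $c=s$.

**Proposition 2.2 ([11], [1, Chapter XII])** *The ordered version of $X_n$ is a Markov chain. It is nondecreasing in the initial state and the service times, and it is $1$-Lipschitz in the initial state. If the mean service time is less than $ca$, then it converges in total variation, from every initial state, to its unique stationary distribution.*

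Call a distribution $G$ on $\mathbb R_+$ *stable* if its mean is less than $sa$. For such a service-time distribution, let $X^G$ be the stationary ordered vector and $\pi_G$ the stationary waiting-time distribution. Let $\pi=\pi_F$, and let $\pi^{(N)}$ correspond to the service time $\min(S,N)$. The load lost by this truncation is

$$
\varepsilon_N=\frac1a\int_N^\infty\overline F(t)\,dt .
$$

If $\rho<s-1$, let $\pi_-$ be the stationary waiting-time distribution with $s-1$ servers and service-time distribution $F$.

Let $\mathcal H$ be the set of continuous functions $h:\mathbb R_+\to[-1,1]$. The total-variation norm is $\|\mu\|=\sup_{h\in\mathcal H}|\mu h|$, so mutually singular distributions are at distance $2$, as in [15]. We also use the Wasserstein distance and the associated neighborhoods of $F$:

$$
d(G,H)=\int_0^\infty|\overline G(t)-\overline H(t)|\,dt,
$$

$$
\mathcal N_\delta=\{G\text{ stable}:\ d(G,F)\le\delta,\ G\ge F/2\text{ as measures}\}.
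$$

We now turn to Poisson's equation. For $h\in\mathcal H$, let $f(y)=\mathbb Eh((y-T)^+)$, $y\in\mathbb R$. Then $f$ is continuously differentiable, with $|f|\le1$ and $|f'|\le v$, where $v$ is the total variation of the density of $T$. Moreover, $\pi_Gh=\mathbb Ef(\min X^G)$. For the chain with a stable service-time distribution $G$ and transition kernel $P$, define

$$
u_\beta(x)=\sum_{n=0}^\infty\beta^n\,\mathbb E_xf(\min X_n),\qquad 0<\beta<1 .
$$

This function is bounded, symmetric and Lipschitz. Let $\phi_\beta$ be its right derivative in $x_s$, and let

$$
\tau=\inf\{n\ge0:\iota(X_n)=s\},\qquad \zeta=\inf\{n\ge1:T_n>X_{n-1,s}\}.
$$

Server $s$ loses all ties. Hence, over a fixed number of steps, a sufficiently small increase of $x_s$ changes no assignment, and it persists in coordinate $s$ until it disappears at time $\zeta$. By dominated convergence, $\phi_\beta$ exists everywhere and

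$$
\phi_\beta(x)=\mathbb E_x\sum_{n<\zeta}\beta^ng(X_n),\qquad g(x):=f'(x_s)1\{\iota(x)=s\}. \tag{2.2}
$$

Let $Q\psi(x)=\mathbb E_x[\psi(X_1);\zeta>1]$. We have

$$
u_\beta(x)-Pu_\beta(x)=f(\min x)-(1-\beta)Pu_\beta(x),\qquad \phi_\beta=g+\beta Q\phi_\beta, \tag{2.3}
$$

and therefore

$$
|u_\beta-Pu_\beta|\le2,\qquad|\phi_\beta-Q\phi_\beta|\le2v. \tag{2.4}
$$

The strong Markov property and (2.2) give, for any stopping time $\theta$,

$$
|\phi_\beta(x)|\le v\,\mathbb E_x\theta+\mathbb E_x[|\phi_\beta(X_\theta)|;\theta<\zeta]. \tag{2.5}
$$

For $\theta=\tau$, the first term can be omitted because $g(X_n)=0$ for $n<\tau$.

**Proposition 2.3** *Let $G$ and $H$ be stable, and let $\phi_\beta$ be constructed from $G$. Let $V^H$ be the vector $(X^H-T\boldsymbol e)^+$ arranged in decreasing order. Then*

$$
\pi_Hh-\pi_Gh=\lim_{\beta\uparrow1}\int_0^\infty(\overline H(t)-\overline G(t))\,\mathbb E\phi_\beta(V^H+t\boldsymbol e_s)\,dt. \tag{2.6}
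$$

*Proof.* Let $P_H$ be the kernel for $H$. The integral equals $\mathbb E(P_H-P)u_\beta(X^H)$. By stationarity and (2.3), this is $\pi_Hh-(1-\beta)\mathbb EPu_\beta(X^H)$. The subtracted term tends to $\pi_Gh$ by Proposition 2.2. ∎

## 3 Main Results

In this section, we state one more assumption and two propositions on Poisson's equation. We then deduce the main theorems and discuss them. The letter $C$ denotes constants that do not depend on $h$, $\beta$ or the state.

The following assumption is used only for the truncation formula.

**Assumption 3.1** $F$ has unbounded support, and at least one of the following holds: (a) $\rho$ is not an integer; (b) $\mathbb ES^2<\infty$; (c) $N\overline F(N)=O(\varepsilon_N)$.

Since $a\varepsilon_N\ge N\overline F(2N)$, condition (c) holds whenever $\overline F$ is regularly varying.

The first proposition is the key estimate. It is proved in Appendix B.

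**Proposition 3.2** *Suppose that Assumption 2.1 holds.*

*(i) If $\rho$ is not an integer, then there are $\delta>0$ and $C$ such that $|\phi_\beta|\le C$ for all $G\in\mathcal N_\delta$.*

*(ii) For $G=F$ and any $\rho<s$,*

$$
|\phi_\beta(x)|\le C(1+D(x)),\qquad|u_\beta(x)-u_\beta(y)|\le C(|x-y|+D(x)+D(y)). \tag{3.1}
$$

We next remove the discount when $G=F$ has unbounded support. For a $c$-server chain with $\rho<c$, define the *emptying time*

$$
\eta=\inf\{n\ge1:T_n>\max X_{n-1}\}.
$$

Arrivals to an empty system are regeneration points, and they have positive stationary probability. Thus $\mathbb E\eta<\infty$ if $X_0=(S,0,\dots,0)$. With positive probability, $c$ long service times take this chain above any given $x$ before time $\eta$. By monotonicity, $\mathbb E_x\eta<\infty$ for every $x$.

The ordered chains started at $x$ and at $0$ agree from the emptying time of the former, and $\zeta\le\eta$. Hence the limits

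$$
u=\lim_{\beta\uparrow1}(u_\beta-u_\beta(0)),\qquad\phi=\lim_{\beta\uparrow1}\phi_\beta
$$

exist pointwise. They satisfy the bounds of Proposition 3.2, and in particular $|u(x)|\le C|x|$. By dominated convergence, increments of $u$ in $x_s$ are integrals of $\phi$, and

$$
u(x)-Pu(x)=f(\min x)-\pi h,\qquad\phi=g+Q\phi,\qquad\phi(x)=\mathbb E_x[\phi(X_\tau);\tau<\zeta]. \tag{3.2}
$$

We say that probability measures *escape* if the mass they give to each bounded set tends to zero. Write states as $(w,t)\in\mathbb R_+^{s-1}\times\mathbb R_+$, and let $\gamma=\min(1,s-\rho)$. The second proposition is proved in Appendix C.

**Proposition 3.3** *Suppose that Assumption 2.1 holds and $F$ has unbounded support. In each case below, there are probability measures $\mu_{w,t}$ that, as $t\to\infty$, converge in norm to $\pi_-$ if $\rho<s-1$ and escape if $\rho\ge s-1$, and for which*

$$
\chi(w,t):=\frac{\mu_{w,t}h-\pi h}{a\gamma}
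$$

*has the stated property. All limits are uniform in $h\in\mathcal H$ and in bounded $w$.*

*(i) If $\rho$ is not an integer or $\mathbb ES^2<\infty$, then $|\phi(w,t)|\le C$ for $t\ge\max w$, and $\phi(w,t)=\chi(w,t)+o(1)$.*

*(ii) If $\rho$ is an integer, then $u(w,t)=\int_0^t\chi(w,r)\,dr+o(t)$.*

Our first theorem identifies the truncation error as a signed measure.

**Theorem 3.4** *Under Assumptions 2.1 and 3.1,*

$$
\Big\|\pi-\pi^{(N)}-\frac{\varepsilon_N}{\gamma}(\mu_N-\pi)\Big\|=o(\varepsilon_N), \tag{3.3}
$$

*where $\mu_N=\pi_-$ if $\rho<s-1$, and $\{\mu_N\}$ is an escaping family of probability measures otherwise. Consequently,*

$$
\lim_{N\to\infty}\frac{\|\pi^{(N)}-\pi\|}{\varepsilon_N}=
\begin{cases}
\|\pi_--\pi\|>0,&\rho<s-1,\\[1mm]
\dfrac{2}{s-\rho},&s-1\le\rho<s.
\end{cases} \tag{3.4}
$$

*Proof.* Apply (2.6) with $G=F$ and with $H$ the distribution of $\min(S,N)$. Write $V^H=(w,r)$. These vectors are tight in $N$ by monotonicity. Also $\max w\le r+N$, because the truncated recursion preserves the inequality $\max x-\min x\le N$.

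Let $S$ be independent of $(w,r)$. By (3.1), $|u_\beta(w,r+S)-u_\beta(w,r+N)|\le CS$ on $\{S>N\}$. Letting $\beta\uparrow1$ therefore gives

$$
\pi h-\pi^{(N)}h=\mathbb E[u(w,r+S)-u(w,r+N);S>N]. \tag{3.5}
$$

Under (a) or (b), the right-hand side is $\int_N^\infty\overline F(t)\mathbb E\phi(w,r+t)\,dt$. Proposition 3.3 (i) and tightness then yield, uniformly in $h$,

$$
\pi h-\pi^{(N)}h=\int_N^\infty\overline F(t)\,\mathbb E\chi(w,r+t)\,dt+o(\varepsilon_N). \tag{3.6}
$$

Otherwise $\rho$ is an integer. In (3.5), we use Proposition 3.3 (ii) on $\{|(w,r)|\le R\}$ and the bound $CS$ elsewhere, and we let $R\to\infty$ after $N\to\infty$. This gives (3.6) with remainder $o(\mathbb E[S;S>N])$. Under (c), we have $\mathbb E[S;S>N]=a\varepsilon_N+N\overline F(N)=O(\varepsilon_N)$.

Thus (3.3) holds with

$$
\mu_N=\frac1{a\varepsilon_N}\int_N^\infty\overline F(t)\,\mathbb E\mu_{w,r+t}\,dt .
$$

If $\rho<s-1$, these measures converge in norm to $\pi_-$ and may be replaced by it. Otherwise they escape, so $\|\mu_N-\pi\|\to2$.

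It remains to check that $\pi_-\ne\pi$. With a common input, the wait with $s-1$ servers is at least the wait with $s$ servers. The inequality is strict after $s-1$ sufficiently long service times enter an empty system, which has positive probability. ∎

Our second theorem covers arbitrary approximations of $F$.

**Theorem 3.5** *Suppose that Assumption 2.1 holds.*

*(i) If $\rho$ is not an integer, then there are $\delta>0$ and $C$ such that*

$$
\|\pi_G-\pi_H\|\le C\,d(G,H)\qquad\text{for all }G\in\mathcal N_\delta\text{ and all stable }H. \tag{3.7}
$$

*(ii) If $\rho$ is an integer, then there is no $\delta>0$ for which $G\mapsto\pi_G$ is uniformly continuous on $(\mathcal N_\delta,d)$.*

*Proof.* Part (i) follows from (2.6) and Proposition 3.2 (i). Part (ii) is proved in Appendix D. ∎

**Remark 3.6** Take $G=F$ in (3.7). No smoothness is required of $H$, so the bound applies to stable phase-type, lattice and empirical approximations. When $F$ has unbounded support, (3.4) shows that the linear order cannot be improved.

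**Remark 3.7** The stationary number of waiting customers is distributed as the number of points of a stationary arrival process in an independent waiting time [9]. This transformation contracts the norm and preserves escape. Hence (3.3), the limit in (3.4), and (3.7) also hold with the distributions of that number in place of the waiting-time distributions.

We now compare (3.4) with the results for M/G/1-type chains. There, the subexponential error has the order of the stationary tail beyond $N$ [13, 15]. This rule fails when the queue can spare a server. If $\rho<s-1$ and the integrated tail of $F$ is subexponential, then $\pi((N,\infty))=O(\varepsilon_N^2)$; see [6, Corollary 1] for $s=2$ and [7] in general. The error in (3.4) is of the larger order $\varepsilon_N$. The expansion (3.3) explains why: truncation removes periods in which the system operates stably with $s-1$ servers.

Finally, we explain the factor $2$ in the case $\rho\ge s-1$. Half of the error lies on bounded sets, and the other half escapes. The escaping half must also be counted for M/G/1-type chains. The level-wise formula of [13] has the form

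$$
\frac{\boldsymbol\pi^{(N)}(k)-\boldsymbol\pi(k)}{r_N}\to\boldsymbol\pi(k)
$$

for a suitable rate $r_N$. The norm of a difference of probability vectors is twice the mass of its positive part. Fatou's lemma therefore gives $\liminf\|\boldsymbol\pi^{(N)}-\boldsymbol\pi\|/r_N\ge2$. The limit $1$ stated in the main theorem of [15] thus cannot hold in the norm defined there.

## 4 Concluding Remarks

Under Assumptions 2.1 and 3.1, we have determined the first-order total-variation error of service-time truncation in the GI/GI/$s$ queue. One formula covers light and heavy tails. We have also shown that, on the neighborhoods $\mathcal N_\delta$, integer loads are exactly the obstruction to local Lipschitz dependence on the service-time distribution.

Two questions remain. First, if none of (a)–(c) in Assumption 3.1 holds, our proof gives (3.3) only with the remainder $o(\mathbb E[S;S>N])$. We do not know whether $o(\varepsilon_N)$ is valid in that case. Second, the constant in (3.7) is obtained by contradiction, and a computable value would be useful.

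## A Auxiliary Results on the Workload Chain

This appendix bounds the spread of the workloads and proves a Liouville-type lemma. Here and in Appendix B, $\{G_k\}$ is a sequence with $G_k\in\mathcal N_{\delta_k}$ and $\delta_k\to0$. The constant sequence $F$ is allowed. The corresponding service times are uniformly integrable, and their means tend to $b$. Statements about $G_k$ refer to all sufficiently large $k$.

We start from an inequality of Kiefer and Wolfowitz [11] for the $c$-server chain, $c\le s$:

$$
D(X_n)\le\max\{D(X_{n-1})-S_n,\ (c-1)S_n\}. \tag{A.1}
$$

Indeed, the map $x\mapsto(x-T\boldsymbol e)^+$ does not increase $D$. Adding $S_n$ to a minimal coordinate either lowers $D$ by $S_n$ or creates a maximum within $S_n$ of every coordinate. The inequality also holds if the positive part in (2.1) is omitted.

**Lemma A.1** *(i) There is $M>0$ such that $\sigma:=\inf\{n\ge0:D(X_n)\le M\}$ satisfies $\mathbb E_x\sigma\le2D(x)/b$ under every $G_k$.*

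*(ii) Under $F$, the variables $D(X_n)$ are tight, uniformly in $n$ and in bounded initial states. They are uniformly integrable if $\mathbb ES^2<\infty$.*

*(iii) Under $F$, $\min X_n\to\infty$ in probability if $\rho\ge c$, and $|X_n|/n\to0$ a.s. if $\rho\le c$.*

*Proof.* (i) By (A.1), the drift of $D$ on $\{D>M\}$ is at most $\mathbb E[-S+(sS-M)^+]$. This is at most $-b/2$ for large $M$, and optional stopping gives the claim.

(ii) Iterate (A.1) and reverse the order of the service times. This bounds $D(X_n)$ stochastically by

$$
D(X_0)+\sup_{j\ge1}(cS_j-jb/2)^++\sup_{j\ge1}(jb/2-S_1-\dots-S_j)^+ .
$$

The first supremum is finite a.s., and it is integrable if $\mathbb ES^2<\infty$. The second has an exponential tail.

(iii) We have $|X_n|\ge(|X_{n-1}|-cT_n)^++S_n$. If $\rho\ge c$, then $|X_n|$ dominates a nondegenerate reflected random walk with nonnegative drift, so it tends to infinity in probability. By (ii), so does $\min X_n$.

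Now let $\rho\le c$. By (A.1), $D(X_n)=o(n)$ a.s. Let $j\le n$ be the last step with $T_j>\min X_{j-1}$, or $j=0$ if there is none. For $j>0$, we have $|X_j|\le cD(X_{j-1})+S_j=o(n)$. Moreover, $|X_n|-|X_j|=\sum_{j<i\le n}(S_i-cT_i)\le o(n)$ by the strong law. ∎

**Lemma A.2** *Consider the $s$-server chain under $G_k$. For $i<s$ and $r\ge(x_i-x_s)^+$,*

$$
\mathbb P_x(\tau<\zeta,\ X_{\tau,i}-X_{\tau,s}>r)\le C\sum_{j=0}^\infty\overline G_k(r+j).
$$

*Proof.* On $\{\tau<\zeta\}$, we have $X_{n,s}=x_s-A_n$ for $n\le\tau$. On the event in question, server $i$ must therefore start a service by time $x_s$ that ends after time $x_s+r$.

The server and the starting time of a customer are independent of that customer's service time. Successive starts at one server are separated by at least a service time. Hence the expected number of starts at server $i$ in any unit interval is at most $\sum_{n\ge0}G_k^{*n}([0,1])$. This is bounded in $k$ because $G_k\ge F/2$. Summing over the intervals $(x_s-j-1,x_s-j]$ proves the lemma. ∎

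Let $\Delta_r$ be the unit mass at $r$. We use the standard fact that, if $G$ has an absolutely continuous component, then

$$
\lim_{l\to\infty}\|G^{*l}*\Delta_r-G^{*l}\|=0\quad\text{uniformly in bounded }r. \tag{A.2}
$$

It holds because $G^{*2}$ dominates a multiple of a uniform distribution, and a sum of many uniform variables has a unimodal density with a small maximum. The convergence is uniform over $G\ge F/2$, since a binomial$(l,1/2)$ number of the summands can be taken to have distribution $F$.

For $1\le m\le s$, define the *free chain with $m$ active servers* on $\mathbb R^s$ by

$$
Z_n=Z_{n-1}-T_n\boldsymbol e+S_n\boldsymbol e_j ,
$$

where $j$ is the least index minimizing $Z_{n-1,j}$ over $j>s-m$. Let $K_k$ be its kernel under $G_k$. Let $\mathbb V_m$ be the set of vectors whose first $s-m$ coordinates vanish.

**Lemma A.3** *Let $\psi_k$ be measurable functions on $\mathbb R^s$ such that $\psi_k-K_k\psi_k\to0$ locally uniformly and $|\psi_k|\le C+\lambda_kD$. Suppose that either*

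- *$\lambda_k\to0$; or*
- *$\lambda_k$ is bounded, $m=s$, $G_k=F$ and $\mathbb ES^2<\infty$.*

*Then $\psi_k(z)-\psi_k(0)\to0$ locally uniformly in $z\in\mathbb V_m$.*

*Proof.* By uniform integrability, $\psi_k-K_k^n\psi_k\to0$ locally uniformly for each $n$.

We couple the chains $Z$ and $Z'$ started at $z$ and $0$, using the same interarrival times. Give each active server $i$ its own sequence of service times. This defines a random walk $\{R^i_j\}_{j\ge0}$, started at $z_i$ for $Z$ and at $0$ for $Z'$. Each chain advances its lowest walk at every step. Equivalently, it uses up the triples $(R^i_j,i,j)$ in lexicographic order.

By (A.2), for large $l$ we can make corresponding walks agree at all indices $j\ge l$ with probability close to one. Suppose this happens and that, by step $n$, every walk in both chains has advanced $l$ times. Each chain has then used its $ml$ triples with $j<l$ and the first $n-ml$ of the remaining triples, which are common to both. Hence $Z_n=Z'_n$. The number of steps needed for every walk to advance $l$ times is tight, uniformly in $k$ and in bounded $z$. Thus $\mathbb P(Z_n\ne Z_n')$ can be made uniformly small by taking $l$ and then $n$ large.

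Finally,

$$
|K_k^n\psi_k(z)-K_k^n\psi_k(0)|\le\mathbb E[2C+\lambda_kD(Z_n)+\lambda_kD(Z'_n);Z_n\ne Z'_n].
$$

Let $k\to\infty$ first, and then make $\mathbb P(Z_n\ne Z'_n)$ small. Under the second hypothesis, use the uniform integrability in Lemma A.1 (ii), whose proof needs only (A.1). ∎

## B Proof of Proposition 3.2

We argue by contradiction. After normalization, an unbounded sequence of gradients becomes locally constant. Poisson's equation then forces this constant, multiplied by the drift $b-ma$ of $m$ active servers, to vanish.

Let $u_k$, $\phi_k$ and $P_k$ correspond to $G_k$, $h_k\in\mathcal H$ and $\beta_k\in(0,1)$. Let $L_k\to\infty$ and $\psi_k=\phi_k/L_k$. Define

$$
\mathcal E_m(R)=\{x\in\mathbb R_+^s:\ x_i\le x_s+R\text{ for at least }m\text{ indices }i\}.
$$

Thus $\mathcal E_1(R)=\mathbb R_+^s$ and $\mathcal E_{s+1}(R)=\emptyset$. Call $\{x_k\}$ an *$m$-sequence* if $x_{k,i}-x_{k,s}$ is bounded for $i>s-m$ and tends to infinity for $i\le s-m$.

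**Lemma B.1** *Let $m\ne\rho$, and suppose that one of the following holds.*

*(α) $|\psi_k|\le1$, and $\psi_k\to0$ uniformly on $\mathcal E_{m+1}(0)$.*

*(β) $m=s$, $|\psi_k|\le1+\lambda_kD$ with $\lambda_k\to0$, and $|u_k(x)-u_k(y)|\le CL_k(|x-y|+D(x)+D(y))$.*

*Then $\psi_k(x_k)\to0$ for every $m$-sequence.*

*Proof.* First, suppose that $x_{k,s}\to\infty$. Obtain $y_k$ from $x_k$ by replacing each of its last $m$ coordinates with $x_{k,s}$.

Let $z$ be bounded and $k$ large. Unless $T>x_{k,s}-|z|$, a step from $y_k+z$ is a step of the free chain and has $\zeta>1$. The probability of the exception tends to zero. By (2.4), the functions $z\mapsto\psi_k((y_k+z)^+)$ therefore satisfy the hypotheses of Lemma A.3. With $\xi_k=\psi_k(y_k)\in[-1,1]$, we obtain

$$
\psi_k(y_k+z)=\xi_k+o(1)\quad\text{locally uniformly in }z\in\mathbb V_m. \tag{B.1}
$$

By symmetry, (B.1) also holds for the right derivative of $u_k/L_k$ in each of the last $m$ coordinates. Its right derivative in any other coordinate, at a bounded distance from $y_k$, is a value of $\psi_k$ on $\mathcal E_{m+1}(0)$, and so tends to zero. Integrating first in the last $m$ coordinates and then in the others gives

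$$
\frac{u_k(y_k+z)-u_k(y_k)}{L_k}=\xi_k\sum_{i>s-m}z_i+o(1)\quad\text{locally uniformly in }z\in\mathbb R^s .
$$

Take $z=-T\boldsymbol e+S\boldsymbol e_{s-m+1}$. Under either hypothesis, the increment of $u_k/L_k$ in one step from $y_k$ is at most $C(S+T)$ in absolute value. Uniform integrability yields

$$
\frac{P_ku_k(y_k)-u_k(y_k)}{L_k}=\xi_k(b-ma)+o(1).
$$

The left-hand side tends to zero by (2.4), and $b\ne ma$. Hence $\xi_k\to0$, and (B.1) gives $\psi_k(x_k)\to0$.

By passing to subsequences, it remains to treat bounded $x_{k,s}$. Write $x'$ for the last $m$ coordinates of $x$, and let

$$
\mathcal B(R)=\{x:\ D(x')\le M,\ x_s\ge R,\ x_i\ge x_s+R\text{ for }i\le s-m\}.
$$

The first case, applied along subsequences, shows that

$$
\lim_{R\to\infty}\limsup_{k\to\infty}\sup_{\mathcal B(R)}|\psi_k|=0. \tag{B.2}
$$

Run the $m$-server chain $X'_n$ from $x'_k$ with the same input as $X_n$, and let $\zeta'$ be its analogue of $\zeta$. Let $\theta$ be the first time at which $D(X_n')\le M$ and the last coordinate is at least $R$. By Lemma A.1 (i), the times between visits to $\{D\le M\}$ have bounded conditional means. Each visit before $\theta\wedge\zeta'$ is followed immediately by $\zeta'$ with probability at least $\mathbb P(T>R)>0$. Thus $\theta\wedge\zeta'$ is tight, uniformly in $k$.

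Fix $n$. With probability tending to one, for all $j\le n$ the last $m$ coordinates of $X_j$ equal $X'_j$ and the others exceed them by at least $R$. Applying (2.5) at $\theta\wedge n$ gives

$$
|\psi_k(x_k)|\le\frac{vn}{L_k}+\sup_{\mathcal B(R)}|\psi_k|+\mathbb P(\theta\wedge\zeta'>n)+o(1).
$$

Under (β), the last term includes $\lambda_k\mathbb ED(X_{\theta\wedge n})$. Let $k$, $n$ and $R$ tend to infinity in this order, and use (B.2). ∎

*Proof of Proposition 3.2 (i).* If the claim fails, we can choose $G_k\in\mathcal N_{1/k}$, $h_k$ and $\beta_k$ such that the finite numbers $L_k=\sup|\phi_k|$ tend to infinity. We prove, by downward induction on $m$, that

$$
\psi_k\to0\quad\text{uniformly on }\mathcal E_m(R)\text{ for every }R\ge0. \tag{B.3}
$$

For $m=1$, this contradicts $\sup|\psi_k|=1$.

The statement is vacuous for $m=s+1$. Assume it for $m+1$, and take $x_k\in\mathcal E_m(R)$ with $\iota(x_k)=s$. Every subsequence has a further subsequence of one of two kinds. Either it lies in some $\mathcal E_{m+1}(R')$, or it is an $m$-sequence after a permutation of the first $s-1$ coordinates. The induction hypothesis and Lemma B.1 (α), respectively, show that $\psi_k(x_k)\to0$. This is where we use that $\rho$ is not an integer.

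Now let $x\in\mathcal E_m(R)$ be arbitrary, and let $R'\ge R$. By (2.5) at $\tau$ and Lemma A.2,

$$
|\psi_k(x)|\le\sup\{|\psi_k(y)|:y\in\mathcal E_m(R'),\ \iota(y)=s\}+C\sum_{j\ge0}\overline G_k(R'+j).
$$

Letting $k\to\infty$ and then $R'\to\infty$ proves (B.3). ∎

*Proof of Proposition 3.2 (ii).* Let $L=\sup_{\{D\le M\}}|\phi_\beta|$. By (2.5) and Lemma A.1 (i),

$$
|\phi_\beta(x)|\le L+2vD(x)/b. \tag{B.4}
$$

The set $\{D\le M\}$ is convex and symmetric, with nonempty interior, so $u_\beta$ is $L$-Lipschitz on it. By (2.4) and Wald's identity,

$$
|u_\beta(x)-\mathbb E_xu_\beta(X_\sigma)|\le2\mathbb E_x\sigma,\qquad\mathbb E_x|X_\sigma-x|\le(sa+b)\mathbb E_x\sigma .
$$

It follows that

$$
|u_\beta(x)-u_\beta(y)|\le L|x-y|+C(1+L)(D(x)+D(y)). \tag{B.5}
$$

Suppose that $L=L_k\to\infty$ along some sequence $(h_k,\beta_k)$. Then (B.4) and (B.5) give hypothesis (β) of Lemma B.1, which applies because $\rho\ne s$. Hence $\psi_k\to0$ uniformly on $\{D\le M\}$, contrary to the definition of $L_k$. Thus $L$ is bounded, and (3.1) follows. ∎

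## C Proof of Proposition 3.3

Throughout this appendix, $G=F$ and $X_0=(w,t)$. Limits as $t\to\infty$ are uniform in $h$ and in bounded $w$. Let $\{w_n\}$ be the $(s-1)$-server chain started at $w$ with the same input. By (2.1),

$$
X_j=(w_j,t-A_j)\ \ (j\le n)\quad\text{if }A_n\le t\text{ and }\min w_j+A_j\le t\ \ (j<n). \tag{C.1}
$$

Under the hypothesis of part (i), we have

$$
|\phi(w,t)|\le C\big(1+(\max w-t)^+\big), \tag{C.2}
$$

$$
\lim_{R\to\infty}\sup_{t\ge\max w}\mathbb E_{(w,t)}\big[1+|\phi(X_\tau)|;\ \tau<\zeta,\ |X_\tau-X_{\tau,s}\boldsymbol e|>R\big]=0. \tag{C.3}
$$

For non-integer $\rho$, these follow from the boundedness of $\phi$ and Lemma A.2. If $\mathbb ES^2<\infty$, the bound in Lemma A.2 is integrable in $r$, and they follow from (3.1) and (3.2). This proves the boundedness asserted in part (i).

### C.1 Part (i) for $\rho<s-1$

First, we show that

$$
\phi(w,t+r)-\phi(0,t)\to0\quad\text{uniformly in bounded }(w,r). \tag{C.4}
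$$

Fix $n$. On the event $|w|+\sum_{j\le n}(S_j+T_j)\le t$, (C.1) applies, $\zeta>n$, and $g(X_j)=0$ for $j\le n$. The probability of this event tends to one. In any case, $|\phi(X_n)|\le C(1+|w|+\sum_{j\le n}S_j)$ by (C.2). Iterating $\phi=g+Q\phi$ therefore gives

$$
\phi(w,t)=\mathbb E[\phi(w_n,t-A_n);\ t-A_n\ge\max w_n]+o(1).
$$

The integrand is bounded and symmetric in $w_n$. It thus suffices to show that the distribution of (ordered $w_n$, $A_n-r$) approaches the one for $(w,r)=(0,0)$ in norm as $n\to\infty$.

Replacing $w$ by $0$ changes this distribution by at most $2\mathbb P_w(\eta>n)$, where $\eta$ is the emptying time of $\{w_n\}$. To remove $r$, choose $R$ such that $\{\max w\le R\}$ has positive stationary probability, and let

$$
I_n=\{j\le n:\max w_{j-1}\le R<T_j\}.
$$

Condition on $I_n$, on all service times, and on the $T_j$ with $j\notin I_n$. Then $w_n$ is determined, while the $T_j$ with $j\in I_n$ are i.i.d. with the distribution of $T$ given $T>R$. Since $\#I_n\to\infty$ a.s., (A.2) completes the proof of (C.4).

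Next, we identify $\phi(0,t)$. Start from $w_0=(S_0,0,\dots,0)$, where $S_0$ is an independent service time, and let $U(t)=\mathbb Eu(w_0,t)$. The variable

$$
\Sigma=S_0+\sum_{j=1}^{\eta}(S_j+T_j+1)
$$

is integrable, and $|u(X_{n\wedge\eta})|\le C(t+\Sigma)$. Optional stopping in (3.2) gives

$$
U(t)=\mathbb E\sum_{n<\eta}(f(\min X_n)-\pi h)+\mathbb Eu(X_\eta).
$$

On $\{\Sigma\le t\}$, we have $X_n=(w_n,t-A_n)$ and $\min X_n=\min w_n$ for $n\le\eta$. The complementary event contributes $O(\mathbb E[\Sigma;\Sigma>t])=o(1)$. Up to a permutation, $w_\eta$ is a copy of $w_0$ independent of $A_\eta$. The regenerative formula for $\pi_-$ now yields

$$
U(t)-\mathbb EU((t-A_\eta)^+)=(\pi_-h-\pi h)\,\mathbb E\eta+o(1).
$$

The function $U$ has derivative $\mathbb E\phi(w_0,\cdot)$ almost everywhere, and this is bounded by (C.2). By (C.4) and dominated convergence, the left-hand side is $\phi(0,t)\mathbb EA_\eta+o(1)$. Since $\mathbb EA_\eta=a\mathbb E\eta$, the claim holds with $\mu_{w,t}=\pi_-$.

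### C.2 Part (i) for $\rho\ge s-1$

First, we evaluate averages of $\phi$ along the diagonal. Let

$$
\Psi_{n,\ell}(z)=\mathbb E\phi\big(((\ell-A_n)\boldsymbol e+z)^+\big).
$$

We claim that, for every $R$,

$$
\lim_{n\to\infty}\limsup_{\ell\to\infty}\sup_{h\in\mathcal H,\,|z|\le R}\Big|\Psi_{n,\ell}(z)-\frac{\mathbb Ef(\ell-A_n)-\pi h}{sa-b}\Big|=0. \tag{C.5}
$$

It suffices to consider sequences $n_k\to\infty$, $\ell_k\ge n_k^2$ and $h_k\in\mathcal H$. Put $Y_k=\ell_k-A_{n_k}$ and $\psi_k=\Psi_{n_k,\ell_k}$. Then $Y_k\to\infty$ in probability. For the free chain with $m=s$, (3.1) and (3.2) give, locally uniformly,

$$
\psi_k(z)-K_k\psi_k(z)=1\{\iota(z)=s\}\,\mathbb Ef_k'(Y_k+z_s)+o(1).
$$

By (A.2) applied to $T$, for each $r>0$,

$$
\mathbb Ef_k'(Y_k+z_s)=\frac1r\int_0^r\mathbb Ef_k'(Y_k+z_s+y)\,dy+o(1).
$$

The average is at most $2/r$ in absolute value, so $\mathbb Ef_k'(Y_k+z_s)\to0$. Either $\psi_k$ is bounded, or $\mathbb ES^2<\infty$ and $|\psi_k|\le C(1+D)$. Lemma A.3 therefore gives $\psi_k(z)=\psi_k(0)+o(1)$ locally uniformly.

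Now take one step from $Y_k^+\boldsymbol e$. Given $(S,T)$, integration of the partial derivatives shows that the mean increment of $u$ is $\psi_k(0)(S-sT)+o(1)$. By (3.1), the increment is at most $C(S+T)$ in absolute value. Averaging Poisson's equation in (3.2) gives

$$
\psi_k(0)(sa-b)=\mathbb Ef_k(Y_k)-\pi h_k+o(1),
$$

which proves (C.5).

Next, we show that server $s$ receives its next customer at a high workload. Define

$$
\tau(t)=\inf\{n\ge0:\min w_n+A_n>t\},\qquad\ell(t)=t-A_{\tau(t)} .
$$

If $\ell(t)\ge0$, then $\tau=\tau(t)<\zeta$ and $X_\tau=(w_\tau,\ell(t))$. We claim that

$$
\ell(t)\to\infty\quad\text{in probability.} \tag{C.6}
$$

Let $I=[t-2R,t-R]$. If some $n$ has $A_n\in I$ and $\min w_n>2R$, then $\ell(t)\ge R$. For $n\ge j$, $\min w_n$ is at least the minimum of the chain started empty at step $n-j$. That chain and $A_n-A_{n-j}$ are jointly independent of $A_{n-j}$. Hence

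$$
\sum_{n\ge j}\mathbb P(A_n\in I,\ \min w_n\le2R)\le C_R\,\mathbb P_0(\min w_j\le2R),
$$

where $C_R$ bounds the renewal measure of an interval of length $R$. The right-hand side tends to zero as $j\to\infty$ by Lemma A.1 (iii). The terms with $n<j$ vanish as $t\to\infty$. Also, the probability that no $A_n$ lies in $I$ is at most $C\sum_{i\ge0}\mathbb P(T>R+i)$. Therefore

$$
\limsup_{t\to\infty}\mathbb P(\ell(t)<R)\le C\sum_{i\ge0}\mathbb P(T>R+i).
$$

The left-hand side is nondecreasing in $R$, and the right-hand side tends to zero. This proves (C.6).

Finally, we combine (C.5) and (C.6). Fix $J>0$, and let $\theta=\tau(t-J)$ and $\ell=t-A_\theta$. Start the free chain with $m=s$ at $(w_\theta,\ell)$, and drive it by the input after $\theta$. Let

$$
\kappa=\inf\{j\ge0:\iota(Z_j)=s\},\qquad z=Z_\kappa-Z_{\kappa,s}\boldsymbol e .
$$

The function $\iota$ is unchanged by adding multiples of $\boldsymbol e$. Thus $(\ell,\kappa,z)$ is independent of the interarrival times after $\theta$, and

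$$
Z_\kappa=\big(\ell-(A_{\theta+\kappa}-A_\theta)\big)\boldsymbol e+z. \tag{C.7}
$$

The sequence $\min w_n+A_n$ is nondecreasing. On $\{\ell(t)>J\}$, it follows that $\min w_n+A_n>t-J>A_{n+1}$ for $\theta\le n<\tau$. No server then idles between these steps, and so $Z_\kappa=X_\tau$. By (C.6), this holds with probability tending to one, and $\ell\to\infty$ in probability.

We need two properties of $\kappa$. All coordinates of $w_\theta$ exceed $\ell-J$, so $\mathbb E\kappa\le(s-1)\sum_{n\ge0}F^{*n}([0,J])$. Hence $\kappa$ is tight for fixed $J$. On the other hand, Lemma A.2 for the initial state $(w,t-J)$ shows that $\min w_\theta-(\ell-J)$ is tight as $t\to\infty$, with bounds independent of $J$. The first $\kappa$ service times must add up to at least $J$ minus this quantity. Hence $\kappa\to\infty$ in probability when $t\to\infty$ and then $J\to\infty$.

By (3.2), (C.3) and (C.7), $\phi(w,t)$ differs from $\mathbb E[\Psi_{\kappa,\ell}(z);|z|\le R]$ by an amount that vanishes when $t$, $J$ and $R$ tend to infinity in this order. Applying (C.5) with the two properties of $\kappa$, and using $\mathbb P(Z_{\kappa,s}=\ell(t))\to1$, we obtain

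$$
\phi(w,t)=\frac{\mathbb Ef(\ell(t))-\pi h}{sa-b}+o(1).
$$

Here $sa-b=a\gamma$. The claim holds with $\mu_{w,t}$ the distribution of $(\ell(t)-T)^+$ for an independent $T$. These measures escape by (C.6).

### C.3 Part (ii)

An integer load satisfies $\rho\le s-1$, so $\gamma=1$. Fix $q\in(0,1)$, and let $n=\lfloor(1-q)t/a\rfloor$. By Lemma A.1 (iii) and the strong law, $\max_{j\le n}|w_j|/t\to0$ and $A_n/t\to1-q$ a.s.

With probability tending to one, (C.1) therefore applies, $\min X_j=\min w_j$ for $j\le n$, and $|X_n|\le2qt$. Moreover, $|X_n|/t\le(|w|+t+\sum_{j\le n}S_j)/t$ is uniformly integrable. Iterating Poisson's equation $n$ times and using $|u(x)|\le C|x|$, we obtain

$$
\Big|u(w,t)-\sum_{0\le j<t/a}(\mathbb Ef(\min w_j)-\pi h)\Big|\le Cqt+o(t).
$$

Since $q$ is arbitrary, part (ii) holds with $\mu_{w,t}$ the distribution of $(\min w_{\lfloor t/a\rfloor}-T)^+$. If $\rho<s-1$, these measures converge to $\pi_-$ by Proposition 2.2, uniformly in bounded $w$ by coupling at the emptying time. If $\rho=s-1$, they escape by Lemma A.1 (iii). ∎

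## D Proof of Theorem 3.5 (ii)

Let $\rho=m\in\{1,\dots,s-1\}$. We add rare long service times that occasionally block $s-m$ servers. The remaining servers are then critically loaded, and an arbitrarily small reduction of their load makes them stable.

First, there are $\delta_0>0$ and $J$ such that

$$
\mathbb P(\max X^G\le J)\ge1/2\quad\text{whenever }d(G,F)\le\delta_0. \tag{D.1}
$$

Otherwise, we could choose $G_k$ with $\sum_kd(G_k,F)<sa-b$ and $\mathbb P(\max X^{G_k}\le k)<1/2$. The distribution with tail $\sup_k\overline G_k$ is stable and dominates every $G_k$. Monotonicity would make $\{X^{G_k}\}$ tight, a contradiction.

Next, fix $\delta>0$ and choose $\alpha$ with $0<2\alpha<\min(\delta,\delta_0,sa-b)$. For small $q>0$ and large $R$, let $p=\alpha/R$ and

$$
F_q=(1-q)F+q\Delta_0,\qquad G=(1-p)F+p\Delta_R,\qquad H=(1-p)F_q+p\Delta_R .
$$

Both $G$ and $H$ belong to $\mathcal N_{2\alpha}$, and $d(G,H)\le qb$.

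Couple the two inputs as follows. With probability $p$, a customer is *long* and has service time $R$ in both queues. Otherwise it has an $F$-distributed service time in the first queue, which is replaced by zero with probability $q$ in the second. The construction of Loynes [12] gives jointly stationary queues whose waiting times satisfy $W_n^H\le W_n^G$. Consequently,

$$
\|\pi_G-\pi_H\|\ge\mathbb P(W_n^H\le y<W_n^G)\qquad\text{for all }n\text{ and }y. \tag{D.2}
$$

Let $n=\lfloor R/(8a)\rfloor$, and let $B$ be the event that

- $\max X_0^H\le J$;
- exactly $s-m$ of customers $1,\dots,n$ are long; and
- none of customers $n+1,\dots,2n$ is long.

By (D.1) and the Poisson limit theorem, $\mathbb P(B)\ge c_0>0$ for large $R$, where $c_0$ does not depend on $q$.

We compare each queue on $B$ with an $m$-server queue. In a $c$-server queue, a customer starts service at the later of its arrival time and the $c$th largest departure time of the earlier customers. The initial workloads count as departure times.

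For the $H$-queue, consider the $m$-server queue started at $J\boldsymbol e$ in which the long service times are replaced by independent $F_q$-variables. At most $s-m$ of the departures after time $J$ belong to long customers. By induction, each of customers $1,\dots,2n+1$ starts service in the $H$-queue no later than in this comparison queue. The comparison queue has load $(1-q)m<m$. Hence there is $y=y(q)$ such that

$$
\mathbb P(W_{2n+1}^H\le y\mid B)\ge3/4\quad\text{for all large }R.
$$

For the $G$-queue, consider the initially empty $m$-server queue fed only by customers $n+1,\dots,2n+1$. The $s-m$ long customers do not leave before time $R$. By induction, the starting times of customers $n+1,\dots,2n+1$ in the $G$-queue, capped at $R$, are at least the capped starting times in this comparison queue. Thus

$$
W^G_{2n+1}\ge\min(R-A_{2n+1},\widetilde W),
$$

where $\widetilde W$ is the last customer's wait in the comparison queue. Given $B$, that queue has load exactly $m$. Lemma A.1 (iii) shows that $\widetilde W\to\infty$ in probability as $R\to\infty$, while $A_{2n+1}/R\to1/4$. Hence $\mathbb P(W^G_{2n+1}>y\mid B)\ge3/4$ for large $R$.

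By (D.2), $\|\pi_G-\pi_H\|\ge c_0/2$, although $d(G,H)\le qb$ is arbitrarily small. ∎

## References

[1] S. Asmussen: *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[2] A. A. Borovkov: *Asymptotic Methods in Queuing Theory*. Wiley, 1984.

[3] A. Braverman: The prelimit generator comparison approach of Stein's method. *Stochastic Systems*, 12 (2022).

[4] L. Breuer: Continuity of the M/G/c queue. *Queueing Systems*, 58 (2008).

[5] J. Dong, B. Light, and X. Tong: Computing stationary equilibria in measure-dependent Markov systems. arXiv:2609.17584 (2026).

[6] S. Foss and D. Korshunov: Heavy tails in multi-server queue. *Queueing Systems*, 52 (2006).

[7] S. Foss and D. Korshunov: On large delays in multi-server queues with heavy tails. *Mathematics of Operations Research*, 37 (2012).

[8] M. C. Fu and J.-Q. Hu: Consistency of infinitesimal perturbation analysis for the GI/G/m queue. *European Journal of Operational Research*, 54 (1991).

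[9] R. Haji and G. F. Newell: A relation between stationary queue and waiting time distributions. *Journal of Applied Probability*, 8 (1971).

[10] V. V. Kalashnikov and S. T. Rachev: *Mathematical Methods for Construction of Queueing Models*. Wadsworth & Brooks/Cole, 1990.

[11] J. Kiefer and J. Wolfowitz: On the theory of queues with many servers. *Transactions of the American Mathematical Society*, 78 (1955).

[12] R. M. Loynes: The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58 (1962).

[13] K. Ouchi and H. Masuyama: Level-wise subgeometric convergence of the level-increment truncation approximation of M/G/1-type Markov chains. *Journal of the Operations Research Society of Japan*, 65 (2022). arXiv:2208.06134.

[14] K. Ouchi and H. Masuyama: A geometric convergence formula for the level-increment-truncation approximation of M/G/1-type Markov chains. arXiv:2209.00310 (2022).

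[15] K. Ouchi and H. Masuyama: A subgeometric convergence formula for total-variation error of the level-increment truncation approximation of M/G/1-type Markov chains. arXiv:2302.11181 (2023).

[16] L. Simon: Schauder estimates by scaling. *Calculus of Variations and Partial Differential Equations*, 5 (1997).

[17] R. Srikant: Quantum estimation of delay tail probabilities in scheduling and load balancing. arXiv:2602.09059 (2026).

[18] N. M. van Dijk and M. Miyazawa: Error bounds for perturbing nonexponential queues. *Mathematics of Operations Research*, 29 (2004).

[19] W. Whitt: The continuity of queues. *Advances in Applied Probability*, 6 (1974).

[20] W. Whitt: The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. *Queueing Systems*, 36 (2000).
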